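# Firing Bandits: Pessimistic Ranking Is Within a Constant Factor of Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing bandit model of crowdfunding, projects are coins with means drawn i.i.d. from an unknown reservoir, and a coin pays off once, when it has shown $\tau$ heads. Jain and Jamieson (2018) learn the best fixed-budget policy, which can be slower than the optimal policy by a factor of order $\tau$. We show that a ranking rule that uses neither the reservoir nor $\tau$ competes with the optimal policy itself. The rule spends a fraction $\theta$ of its flips on new coins. It spends the rest on the coin with the largest Wilson *lower* confidence bound, taken at $z$ standard errors after adding one tail.

If $z>1/\sqrt{1-\theta}$, then for every reservoir, $\tau$ and $k$, the expected time to fire $k$ coins is optimal up to a factor depending only on $z$ and $\theta$. If $z<1/\sqrt{1-\theta}$, some reservoir makes it exponential in $\tau$. For reservoirs supported below an explicit cutoff, we find the exact worst-case ratio as $k$ and then $\tau$ grow. Greedy and standard UCB indices have unbounded ratio under every deterministic schedule for adding coins. Variants of the rule remain constant-competitive when each project is guaranteed a minimum exposure, and on cascading pages when $k$ is at least the page size and $z$ is slightly larger.

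## 1. Introduction

A crowdfunding platform has a limited number of impressions and far more projects than its visitors can fund. A project that misses its goal receives nothing, so every impression spent on it is lost. The platform must find out which projects are popular while leaving few of them half funded.

Jain and Jamieson (2018) introduced *firing bandits* to model this problem. Because the optimal policy appeared out of reach, they proved regret bounds against policies that give each project the same fixed budget. They raised three further issues:

- Adaptive policies tuned to the reservoir did much better in their experiments, but these drop a project after one unsuccessful impression, which is unfair.
- UCB on a growing pool of projects is a natural candidate, which they did not analyze.
- Real pages display several projects at once.

We show that a pessimistic ranking rule is within a constant factor of the optimal policy on every instance of their model, starting from the first funded project, and we determine how much pessimism it needs. The rest of this section states the problem. Section 2 gives the algorithm and its analysis, and shows that UCB fails on a pool that grows by any deterministic schedule. Section 3 treats minimum exposure and pages.

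### 1.1. The Problem Statement

Fix a threshold $\tau\in\mathbb N$ and a distribution $F\ne\delta_0$ on $[0,1]$. Each coin has a hidden mean $\mu$ drawn independently from $F$, and its flips are independent Bernoulli($\mu$) variables. A flip is an impression and a head is a pledge.

> **Protocol.** In each round the policy either draws a new coin and flips it, or flips a previously drawn coin that has not fired. A coin *fires*, and is removed, when it shows its $\tau$-th head.

We also allow a policy to skip a round, which never helps. Let $T_k$ be the round in which the $k$-th coin fires, and let

$$\mathrm{OPT}_k=\inf \mathbb E[T_k].$$

The infimum runs over all randomized adaptive policies, including those designed for the given $F$, $\tau$ and $k$. A policy is *constant-competitive* if $\mathbb E[T_k]/\mathrm{OPT}_k$ is bounded over all $F$, $\tau$ and $k$.

### 1.2. Fixed Budgets and Index Policies

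Fixed budgets are not constant-competitive, even when $F$ is known. Suppose a coin has mean $1$ with probability $1/\tau$ and mean $0$ otherwise. A useful fixed budget is at least $\tau$, so it costs at least $\tau^2$ flips per firing. Discarding each coin at its first tail costs fewer than $2\tau$.

We instead rank coins by an index. For real $z$ and integers $0\le x<n$, the score bound of Wilson (1927) is

$$W_z(x,n)=\frac{x+z^2/2-z\sqrt{x(n-x)/n+z^2/4}}{n+z^2}.$$

We use it through the following property: for $a\in(0,1)$,

$$W_z(x,n)\ge a\iff x-an\ge z\sqrt{a(1-a)n}.\tag{1}$$

The bound is nonincreasing in $z$. It is a lower confidence bound for $z>0$, the empirical mean for $z=0$, and an upper confidence bound for $z<0$.

If a coin has shown $X_t$ heads in $t$ flips, its **index** is

$$I_t=W_z(X_t,\,t+1).$$

This is the bound the coin would have if its next flip were a tail.

### 1.3. Related Work

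To our knowledge, the regret bound of Jain and Jamieson (2018) is the only published guarantee for firing bandits with an unknown reservoir. It approaches the rate of the best fixed budget, assuming that this budget leaves a fixed fraction of coins unfired. Our guarantee loses a constant factor, but holds against all policies and needs no assumption on $F$. For a known prior, Streeter (2019) shows that repeating one stopping rule minimizes the expected time to a success.

In neighboring problems, guarantees for an unknown distribution typically lose more than a constant. Restarting a Las Vegas algorithm loses a logarithmic factor, and this is necessary (Luby et al., 1993). Adaptive algorithms for finding a good arm in a reservoir carry logarithmic factors (Jamieson et al., 2016; Li et al., 2018; Pilliat, 2025). For cumulative regret, adaptation can be impossible (de Heide et al., 2021).

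Several of our ingredients have precedents. Median elimination (Even-Dar et al., 2006) avoids a union bound by tolerating the loss of good arms. Gong and Sellke (2023) use rejection thresholds that fall as an arm is sampled. Pilliat (2025) orders arms by lower bounds before applying UCB, and sorting by the Wilson lower bound is a familiar heuristic (Miller, 2009). Our lower bound on $\mathrm{OPT}_k$ is close in spirit to the idealized learner of Chan and Hu (2018), who is told an arm's mean at its first loss.

The critical role of one standard deviation for square-root boundaries, and its derivation from Wald's second identity, are classical (Blackwell and Freedman, 1964; Chow et al., 1965). Uchiyama (1980) treats one-sided boundaries. We need a bound that is uniform over the drift. Our busy-period argument uses the treatment of recycled jobs in Scully et al. (2018).

## 2. Our Approach

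In an ordinary bandit, pulling a slightly inferior arm costs little. Here the whole flip is lost unless the coin eventually fires. The dangerous coins are therefore those that stay near the top of the ranking for a long time and then fall away. An optimistic index produces many such coins.

A pessimistic index with $z>1$ removes borderline coins quickly. We will see that a new coin whose mean equals a given level stays above that level for at most

$$\ell:=\frac1{z^2-1}$$

further flips on average. Pessimism also drops many good coins, but the reservoir replaces them. If a fraction $\theta$ of the rounds draw new coins, screening uses up to a fraction $\theta(1+\ell)$ of all flips. This is less than one exactly when $z>1/\sqrt{1-\theta}$.

### 2.1. Algorithm Overview

> **WILSON$(z,\theta)$**
>
> **Input:** $z\in\mathbb R$ and $\theta\in(0,1)$. Set $r=(1-\theta)/\theta$.
>
> **For** iterations $n=1,2,\dots$:
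>
> 1. Draw coin $n$, flip it, and give it an independent uniform label $U_n\in[0,1]$.
> 2. Play $\lfloor rn\rfloor-\lfloor r(n-1)\rfloor$ *ranking rounds*. In each, flip the unfired coin with the largest index, breaking ties by the larger label. Skip the round if there is no unfired coin.

The algorithm draws $\lceil\theta s\rceil$ coins in its first $s$ rounds. Our main result locates a sharp transition in its performance.

**Theorem 2.1.** *Consider WILSON$(z,\theta)$.*

*(a) If $z>1/\sqrt{1-\theta}$, there is a constant $C=C(z,\theta)$ such that for all $F$, $\tau$ and $k$,*

$$\mathbb E[T_k]\le C\cdot\mathrm{OPT}_k .$$

*(b) If $z<1/\sqrt{1-\theta}$, there are $\mu,c>0$ such that for $F=\delta_\mu$ we have $\mathbb P(T_1\le e^{c\tau})\to0$ as $\tau\to\infty$, although $\mathrm{OPT}_1=\tau/\mu$.*

We do not treat the case of equality. The constant that our proof gives in (a) is large. For small pledge probabilities, however, we can compute the limiting ratio exactly. For $z>1$, write

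$$\bar a:=W_z(1,2)=\frac12\Big(1-\frac z{\sqrt{z^2+2}}\Big)<\frac14 .$$

**Theorem 2.2.** *If $z>1/\sqrt{1-\theta}$, then WILSON$(z,\theta)$ satisfies*

$$\sup_{F:\,F([0,\bar a])=1}\ \limsup_{\tau\to\infty}\ \limsup_{k\to\infty}\ \frac{\mathbb E[T_k]}{\mathrm{OPT}_k}=\frac{z^2-1}{(1-\theta)z^2-1}.$$

For example, $z=2$ and $\theta=1/10$ give the ratio $15/13$ for reservoirs supported in $[0,0.09]$.

The next theorem shows that retuning the growth of the pool cannot replace pessimism. It covers the empirical mean and the usual UCB indices.

**Theorem 2.3.** *Fix $A\ge0$. Consider a policy that does not know $F$ and draws coins in a deterministic set of rounds, which may depend on $\tau$. In each remaining round $s$ it flips an unfired coin, if there is one, maximizing an index $J$ that satisfies*

$$W_1(X_t,t+1)\le J\le X_t/t+A\sqrt{\log(s+1)/t}.$$

*Then $\sup_{F,\tau}\mathbb E[T_1]/\mathrm{OPT}_1=\infty$.*

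Section 2.5 shows that some constant loss is unavoidable for every policy that does not know $F$.

### 2.2. Analysis: A Single Coin

Fix $z>1$. Give each coin an infinite sequence of flips, ignoring firing, and write $\mathbb P_\mu$ for its law when the mean is $\mu$. For a level $a\in(0,1)$ define

$$\sigma=\sigma_a=\min\{t\ge1:I_t<a\},\qquad L=\inf_{t\ge1}I_t .$$

Thus $\sigma_a=\infty$ exactly when $L\ge a$. If $X_1=0$ or $a>\bar a$, then $\sigma=1$.

Let $a\le\bar a$, $v=a(1-a)$ and $D_t=X_t-at$. On the event $X_1=1$, property (1) gives

$$D_t\ge z\sqrt{vt}\qquad\text{for }1\le t\le\sigma.\tag{2}$$

For $t\ge2$ this follows from $I_{t-1}\ge a$ and $X_t\ge X_{t-1}$. For $t=1$ it follows from $I_1=\bar a\ge a$. If $\sigma$ is finite, then $I_\sigma<a$ gives

$$D_\sigma<a+z\sqrt{v(\sigma+1)}\le3z\sqrt{v\sigma}.\tag{3}$$

We begin with a coin whose mean equals the level.

**Lemma 2.4.** *For $0<a\le\bar a$ and $x>1$,*

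$$\mathbb E_a[\sigma;X_1=1]\le\ell,\qquad \mathbb E_a[\sigma;D_\sigma\ge x]\le\frac{8\ell(1+\ell)}{\log x}.$$

*Moreover, $\mathbb E_a[\sigma]\to1+\ell$ as $a\to0$.*

*Proof.* Under $\mathbb P_a$, the process $Q_t=D_t^2-vt$ is a martingale. By (2), $Q_t\ge vt/\ell$ when $X_1=1$ and $1\le t\le\sigma$. Let $\rho\ge1$ be a stopping time and let $\mathcal E=\{X_1=1,\ \rho\le\sigma,\ \rho<\infty\}$. Optional stopping at $\sigma\wedge n$, followed by monotone convergence, gives

$$\mathbb E_a[\sigma;\mathcal E]\le\frac\ell v\,\mathbb E_a[Q_\rho;\mathcal E].\tag{4}$$

For $\rho=1$ the right side is $\ell(1-2a)$. This proves the first bound and shows that $\mathbb E_a[\sigma]\le1+\ell$.

Let $D^*=\max_{0\le t\le\sigma}D_t$. Doob's inequality and Wald's second identity give

$$\mathbb E_a[(D^*)^2]\le4\mathbb E_a[D_\sigma^2]=4v\,\mathbb E_a[\sigma]\le4v(1+\ell).$$

For $y\ge1$, apply (4) to the first time $\rho$ at which $D_t\ge y$. Since $D_\rho\le2y$, we obtain

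$$\mathbb E_a[\sigma;D^*\ge y]\le\frac{4\ell}v\,y^2\,\mathbb P_a(D^*\ge y).$$

The left side is nonincreasing in $y$. Integrating against $dy/y$ over $[1,x]$ yields

$$(\log x)\,\mathbb E_a[\sigma;D^*\ge x]\le\frac{2\ell}v\,\mathbb E_a[(D^*)^2]\le8\ell(1+\ell),$$

which implies the second bound.

Finally, put $\xi=\mathbb E_a[\sigma;X_1=1]$, so that $\mathbb E_a[\sigma]=1-a+\xi$. On $X_1=1$ we have $D_\sigma\ge0$ and $\sqrt{\sigma+1}\le\sigma$. Wald's second identity and (3) therefore give

$$v(1-a+\xi)=\mathbb E_a[D_\sigma^2]\le a^2+2az\sqrt v\,\xi+z^2v(\xi+a).$$

Dividing by $v$ shows that $\xi\ge\ell-O(\sqrt a)$. ∎

Next, a coin that is clearly better than the level has a constant chance of never falling below it, once its first flip is a head.

**Lemma 2.5.** *For $\eta\in(0,1/2]$ there is $c=c(z,\eta)>0$ such that $\mathbb P_\mu(L\ge a)\ge c\mu$ whenever $0<a\le\bar a$ and $\mu\ge(1+\eta)a$.*

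*Proof.* We must bound $\mathbb P_\mu(L\ge a\mid X_1=1)$ from below. By monotone coupling we may take $\mu=a+\Delta$ with $\Delta=\eta a$.

Let $S_t=X_t-(a+\Delta/2)t$. We have

$$z\sqrt{v(t+1)}\le\frac{\Delta(t+1)}2+\frac{z^2v}{2\Delta},$$

so by (1), $I_t\ge a$ whenever $S_t\ge1+z^2/\eta$.

Kingman (1962) shows that a random walk with drift $-d<0$ and step variance $s^2$ has expected supremum at most $s^2/(2d)$. The walk $S$ has drift $\Delta/2$ and step variance at most $2a$. By Markov's inequality, with probability at least $1/2$ it never drops more than $4/\eta$ below its value at a given time. It therefore suffices to show that, with constant probability, $S$ is at least $1+(z^2+4)/\eta$ at some fixed time and the index has stayed at least $a$ until then.

Let $g\ge2$ be the largest integer with $W_z(1,g)\ge a$. By (1),

$$ag+z\sqrt{vg}\le1<a(g+1)+z\sqrt{a(g+1)}.$$

Since $v\ge3a/4$ and $z>1$, the first inequality gives $ag<1/2$. The second gives $a(g+1)>(1+z)^{-2}$. As $g-1\ge(g+1)/3$, a block of $g-1$ flips contains a head with probability at least

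$$p_0=1-\exp\big(-\tfrac13(1+z)^{-2}\big).$$

Suppose each of the first $N$ blocks after flip 1 contains a head. This has probability at least $p_0^N$. At a time $t$ when exactly $j\le N$ blocks are complete, $X_t\ge j+1$ and $t+1\le(j+1)g$. Hence

$$X_t\ge(j+1)\big(ag+z\sqrt{vg}\big)\ge a(t+1)+z\sqrt{v(t+1)},$$

so $I_t\ge a$. At the end of block $N$, we have $S_t\ge(N+1)(1-\mu g)\ge(N+1)/4$. Take $N=\lceil4+4(z^2+4)/\eta\rceil$ and $c=p_0^N/2$. ∎

The number of further flips that a coin takes before it fires or first falls below $a$ is

$$Y(a)=\#\{t\ge1:\ t<\sigma_a,\ X_t<\tau\}.$$

An unfired coin with index at least $a$ satisfies $a\le X_t/(t+1)<\tau/(t+1)$. So no coin is flipped more than $\tau/a$ times while its index is at least $a$. In particular, $Y(a)\le\tau/a$.

The following lemma is the key estimate. Whatever the mean, all but about $\ell$ of these flips can be charged to coins that stay above the level forever.

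**Lemma 2.6.** *For $\delta>0$ there is $C_\delta=C_\delta(z)$ such that for all $\mu\in[0,1]$, $a\in(0,1)$ and $\tau$,*

$$\mathbb E_\mu[Y(a)]\le\ell+\delta+\frac{\tau+C_\delta}{a}\,\mathbb P_\mu(L\ge a).$$

*Proof.* We may assume $a\le\bar a$, since otherwise $Y(a)=0$. The event $\sigma=\infty$ contributes at most $(\tau/a)\mathbb P_\mu(L\ge a)$. Its complement contributes at most

$$\mathbb E_\mu[\sigma-1;\sigma<\infty]\le\mathbb E_a[\sigma\Lambda;X_1=1],\qquad\Lambda=\Big(\frac\mu a\Big)^{X_\sigma}\Big(\frac{1-\mu}{1-a}\Big)^{\sigma-X_\sigma}.\tag{5}$$

We bound the likelihood ratio $\Lambda$ in two ways. First, $1+y\le e^y$ gives

$$\Lambda\le\exp\big((\mu-a)D_\sigma/v\big).$$

Second, maximize over $\mu$ and use the bound $\mathrm{kl}(p,a)\le(p-a)^2/v$ on the Bernoulli relative entropy. By (2) and (3), on $X_1=1$,

$$\Lambda\le\exp\big(D_\sigma^2/(v\sigma)\big)\le e^{9z^2}.$$

If $\mu\le(1+\eta)a$, then $(\mu-a)/v\le2\eta$. Split according to whether $D_\sigma<x$. By Lemma 2.4, the right side of (5) is at most

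$$e^{2\eta x}\ell+\frac{8e^{9z^2}\ell(1+\ell)}{\log x}.$$

Choose $x$ large and then $\eta\le1/2$ small, so that this is at most $\ell+\delta$.

If $\mu>(1+\eta)a$, the right side of (5) is at most $e^{9z^2}\ell$. Lemma 2.5 gives $\mathbb P_\mu(L\ge a)\ge ca$, so $C_\delta=e^{9z^2}\ell/c$ suffices. ∎

### 2.3. Analysis: Many Coins

We first bound what any policy can do. A policy cannot recognize a good coin before seeing a head on it, and new coins are the best source of such heads. Define

$$w(b)=\mathbb E_F[\mu\mathbf 1\{\mu\ge b\}].$$

**Lemma 2.7.** *Suppose a policy fires $f>0$ coins in expectation by a stopping time of mean $V<\infty$. Then $b=f\tau/(2V)$ satisfies $b\le1/2$ and $w(b)\ge b/\tau$.*

*Proof.* Each firing takes at least $\tau$ flips, so $V\ge f\tau$ and $b\le1/2$.

Call a coin *good* if $\mu\ge b$. The other coins show at most $bV=f\tau/2$ heads in expectation, so at most $f/2$ of them fire. Hence, in expectation, at least $f/2$ good coins show a head.

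Consider a flip of a coin that has so far shown $j\ge0$ tails and no head. Given the entire history, the probability that the coin is good and now shows a head is

$$h_j=\frac{\mathbb E_F[\mu\mathbf 1\{\mu\ge b\}(1-\mu)^j]}{\mathbb E_F[(1-\mu)^j]}.$$

An increasing and a decreasing function of $\mu$ have nonpositive covariance under any law. Therefore $h_{j+1}\le h_j\le h_0=w(b)$. Summing over rounds gives $Vw(b)\ge f/2$. ∎

The algorithm has no explicit rejection level, so we choose one for the analysis. We state the construction abstractly in order to reuse it in Section 3.

Suppose each coin carries a value $L\in[0,\bar a]$ and a nonincreasing cost function $Z(a)\in[0,G]$, defined for $a\ge a_0>0$. These pairs are i.i.d. and independent of the labels. Assume that, for constants $\lambda,\Gamma,q,R$,

$$\mathbb E[Z(a)]\le\lambda+\Gamma\,\mathbb P(L\ge a)\ \text{ for all }a\ge a_0,\qquad0<q\le\mathbb P(L\ge a_0),\qquad\varepsilon:=R-\lambda-\Gamma q>0.\tag{6}$$

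Choose $a\ge a_0$ with $\mathbb P(L>a)\le q\le\mathbb P(L\ge a)$. Then choose $u\in[0,1]$ with

$$u\,\mathbb P(L>a)+(1-u)\,\mathbb P(L\ge a)=q.$$

Call a value of coin $i$ *high* if it exceeds $a$, or if it equals $a$ and $U_i\ge u$. Call coin $i$ a *survivor* if $L_i$ is high. This has probability exactly $q$.

Set $Z_i=Z_i(a)$ if $U_i\ge u$, and $Z_i=\lim_{a'\downarrow a}Z_i(a')$ otherwise. By (6) and monotone convergence, $\mathbb E[Z_i]\le R-\varepsilon$. Let $\kappa$ be the position of the $k$-th survivor, and let $\nu$ be the first $n\ge\kappa$ such that

$$R(n-j)>G+\sum_{j<i\le n}Z_i\qquad\text{for all }0\le j<\kappa.\tag{7}$$

**Lemma 2.8.** *Under (6),*

$$\sqrt{\mathbb E[\nu]}\le\sqrt{k/q+1+G/\varepsilon}+4\sqrt{GR}/\varepsilon .$$

*Proof.* Fix $N$. Let $\nu'=\nu\wedge N$, which is a stopping time, and let

$$S^*=\max_{n\le\nu'}\Big|\sum_{i\le n}(Z_i-\mathbb E Z_i)\Big|.$$

Since $\mathrm{Var}(Z_i)\le GR$, Doob's inequality and Wald's second identity give $\mathbb E[S^*]\le2\sqrt{GR\,\mathbb E[\nu']}$.

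If $\nu'>\kappa$, then (7) fails at $n=\nu'-1$ for some $j<\kappa$. Hence

$$\varepsilon(\nu'-1-\kappa)\le G+2S^*.$$

This inequality is trivial if $\nu'\le\kappa$. Since $\mathbb E[\kappa]=k/q$, we obtain

$$\mathbb E[\nu']\le k/q+1+G/\varepsilon+(4\sqrt{GR}/\varepsilon)\sqrt{\mathbb E[\nu']}.$$

Solve this quadratic inequality and let $N\to\infty$. ∎

For WILSON$(z,\theta)$ we write $B=\tau/a_0$ and take

$$Z=Y,\qquad R=r,\qquad\lambda=\ell+\delta,\qquad\Gamma=\frac{\tau+C_\delta}{a_0},\qquad G=B+1.\tag{8}$$

The first condition in (6) is then Lemma 2.6 averaged over $F$.

**Lemma 2.9.** *If (6) holds with the choices (8), then $T_k\le\nu/\theta$.*

*Proof.* The first $\nu$ iterations take at most $\nu/\theta$ rounds. Suppose some survivor $i^*\le\kappa$ is still unfired at their end.

Call a coin high when its current index is high. Every high coin outranks every other coin, and $i^*$ is high from its draw onward.

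Let $s_0$ be the last ranking round in these iterations that begins with no unfired high coin. Let $j$ be its iteration, with $j=0$ if there is no such round. Then $j<i^*\le\kappa$. Iterations $j+1,\dots,\nu$ contain more than $r(\nu-j)-1$ ranking rounds, and every ranking round after $s_0$ flips a high coin.

Among the first $j$ coins, only the one flipped in round $s_0$ can be high after that round. It takes at most $B$ flips while high. A coin $i>j$ takes at most $Z_i$ ranking flips, because it is not flipped again once it ceases to be high. Therefore

$$r(\nu-j)-1<B+\sum_{j<i\le\nu}Z_i,$$

which contradicts (7). So the first $k$ survivors have all fired. ∎

**Proof of Theorem 2.1(a).** The hypothesis says that $z>1$ and $r>\ell$. Put $\delta=(r-\ell)/3$. Take any $f,V,b$ as in Lemma 2.7, and put $a_0=\bar ab\le b/4$. Lemma 2.5 with $\eta=1/2$ and Lemma 2.7 give

$$\mathbb P(L\ge a_0)\ge c\,w(b)\ge cb/\tau\ge c/B.$$

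Let $q=c'/B$, where $c'=\min\{c,\ \delta/(1+C_\delta)\}$. Then (6) holds with $\varepsilon\ge\delta$. By Lemmas 2.8 and 2.9, $\mathbb E[T_k]=O(kB)$, with an implied constant depending only on $z$ and $\theta$. Since $B=2V/(\bar af)$, this reads

$$\mathbb E[T_k]\le C\,kV/f\qquad\text{for every }k.\tag{9}$$

Apply (9) to an arbitrary policy stopped at its own $k$-th firing, so that $f=k$. ∎

Inequality (9) also covers a fixed horizon. Suppose some policy fires $f$ coins in expectation in $V$ rounds. Markov's inequality with $k=\lfloor f/(2C)\rfloor$ shows that WILSON fires at least $f/(4C)-1/2$ coins in expectation in the same number of rounds.

**Proof of the upper bound in Theorem 2.2.** Let $\mu^*\le\bar a$ be the top of the support of $F$. Counting heads gives $\mathrm{OPT}_k\ge k\tau/\mu^*$.

Fix $0<a_0<\mu^*$ and $0<\delta<(r-\ell)/2$. By Lemma 2.5, $\mathbb P(L\ge a_0)>0$, and this probability does not depend on $\tau$. So for large $\tau$, condition (6) holds with

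$$q=\frac{(r-\ell-2\delta)\,a_0}{\tau+C_\delta},\qquad\varepsilon=\delta.$$

Lemmas 2.8 and 2.9 give $\limsup_k\mathbb E[T_k]/k\le1/(\theta q)$. Let $\tau\to\infty$, and then $\delta\to0$ and $a_0\to\mu^*$. The limiting ratio is at most

$$\frac1{\theta(r-\ell)}=\frac{z^2-1}{(1-\theta)z^2-1}.\qquad∎$$

### 2.4. Analysis: The Cost of Screening

The remaining parts of Theorems 2.1–2.3 follow from one inequality for identical coins.

Fix $z>1$ and $\delta>0$. By Lemma 2.4 we can choose $0<a<\min\{\delta,\bar a\}$ and an integer $M$ with $\mathbb E_a[\sigma_a\wedge M]>1+\ell-\delta$. This expectation is continuous in the mean of the coin. Hence there is $\mu\in(a/(1+\delta),a)$ with

$$\mathbb E_\mu[\sigma_a\wedge M]>1+\ell-\delta.\tag{10}$$

Let $F=\delta_\mu$ and $a'=(a+\mu)/2$. Call a coin *lucky* if $X_t\ge a't$ for some $t\ge\tau-1$. By Hoeffding's inequality, the probability $p_\tau$ of this event is exponentially small in $\tau$.

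Consider a policy that draws a deterministic number $n(s)$ of coins in its first $s$ rounds, and otherwise maximizes an index satisfying

$$W_z(X_t,t+1)\le J\le X_t/t+A\sqrt{\log(s+1)/t}.\tag{11}$$

Let $N(s)$ count the coins that are not lucky and have fired by round $s$. Suppose that $\tau>M$, and that such a coin fires in a round $s$ with

$$A\sqrt{\log(s+1)/(\tau-1)}\le a-a'.\tag{12}$$

Just before this flip its index was below $a$. The same was therefore true of every unfired coin. By (11), each unfired coin $i$ had been flipped at least $\sigma_{a,i}$ times. Every fired coin has been flipped at least $M$ times, and more than $\tau/a$ times if it is not lucky. Consequently

$$s\ \ge\ \sum_{i\le n(s)}(\sigma_{a,i}\wedge M)+N(s)\,(\tau/a-M).\tag{13}$$

**Proof of the lower bound in Theorem 2.2.** WILSON satisfies (11) with $A=0$, so (13) holds whenever $N$ increases. By (10) and the strong law, almost surely

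$$\limsup_{s\to\infty}\frac{N(s)}s\le\frac{\theta(r-\ell+\delta)}{\tau/a-M}.$$

Lucky coins are drawn at rate $\theta p_\tau$. Fatou's lemma therefore gives

$$\liminf_{k\to\infty}\frac{\mathbb E[T_k]}k\ge\Big(\frac{\theta(r-\ell+\delta)}{\tau/a-M}+\theta p_\tau\Big)^{-1}.$$

Divide by $\mathrm{OPT}_k/k=\tau/\mu$, let $\tau\to\infty$, and then let $\delta\to0$. ∎

**Lemma 2.10.** *Let $z>1$, $\theta\in(0,1)$, $A\ge0$ and $\beta\ge1$, with $\theta(1+\ell)>1$. There are $\mu,c>0$ with the following property. If a policy as above satisfies (11) and $n(s)\ge\theta s$ for all $s\ge\beta\tau$, then under $F=\delta_\mu$ we have $\mathbb P(T_1\le e^{c\tau})\to0$ as $\tau\to\infty$.*

*Proof.* Take $\delta<1/(2\beta)$ with $\theta(1+\ell-\delta)>1$, and choose $a,M,\mu$ as above. Take $c$ so small that $e^{c\tau}p_\tau\to0$ and that, for large $\tau$, (12) holds for all $s\le e^{c\tau}$. Each of the following events has probability tending to one.

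- No coin drawn by round $e^{c\tau}$ is lucky.
- The first $\beta\tau$ rounds contain fewer than $\tau$ heads. This uses $\mu<1/(2\beta)$.
- We have $\sum_{i\le n}(\sigma_{a,i}\wedge M)>n/\theta$ for all $n\ge\theta\beta\tau$. This uses (10) and the strong law.

On these events no coin fires by round $\beta\tau$, and a firing between rounds $\beta\tau$ and $e^{c\tau}$ would contradict (13). ∎

**Proof of Theorem 2.1(b).** Choose $z'$ with $\max\{z,1\}<z'<1/\sqrt{1-\theta}$. By (1), the index of WILSON$(z,\theta)$ satisfies (11) with $z'$ in place of $z$ and $A=|z|$. Apply Lemma 2.10 to $z'$, with $\beta=1$. ∎

**Proof of Theorem 2.3.** Suppose the ratio is always at most $C$, where $C\ge1$. Given $s\ge4C\tau$, let $p=4C/s$ and $F=p\delta_1+(1-p)\delta_0$. Then

$$\mathrm{OPT}_1\le1/p+\tau\le s/(2C).$$

So the policy fires a coin by round $s$ with probability at least $1/2$. To do so it must draw a coin of mean one, and hence $p\,n(s)\ge1/2$.

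Thus $n(s)\ge\theta s$ for all $s\ge4C\tau$, where $\theta=1/(8C)$. Choose $z>1$ with $\theta(1+\ell)>1$. Since $W_1\ge W_z$, Lemma 2.10 applies and gives a reservoir with exponentially large ratio. This is a contradiction. ∎

### 2.5. A Constant Loss Is Necessary

**Proposition 2.11.** *For all sufficiently large $\tau$, every policy that does not know $F$ has $\mathbb E[T_1]\ge1.47\,\mathrm{OPT}_1$ for some $F$.*

*Proof.* Let $y=\tau^2$, $p=3/y$, $F_0=\delta_{1/\tau}$ and $F_1=(1-p)F_0+p\delta_1$. Under $F_0$ we have $\mathrm{OPT}_1=y$. Under $F_1$, discarding each coin at its first tail shows that $\mathrm{OPT}_1\le(1+o(1))y/3$.

Suppose $\mathbb E[T_1]\le1.47y$ under $F_0$, and let $N$ be the number of coins drawn in this run by round $T_1$. Fix a small $\delta>0$. The probability that one of these coins has $\tau$ heads in its first $(1-\delta)y$ flips is at most $\mathbb E[N]e^{-\Omega(\tau)}=o(1)$. Outside this event, $T_1\ge N-1+(1-\delta)y$. Since $T_1\ge N$ always, we get $\mathbb E[N]\le(0.47+\delta+o(1))y$.

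Couple a run under $F_1$ with this run until it draws its first coin of mean one. The position $N'$ of that coin is geometric with parameter $p$, and is independent of the run under $F_0$. By Jensen's inequality,

$$\psi:=\mathbb P(N'>N)\ge(1-p)^{\mathbb E[N]}\ge e^{-1.41-3\delta}-o(1).$$

Under $F_1$ we therefore have

$$\mathbb E[T_1]\ge\mathbb E[N\wedge N']+(1-\delta)y\psi-o(y)=\frac y3\big(1+(2-3\delta)\psi-o(1)\big).$$

Since $1+2e^{-1.41}>1.48$, taking $\delta$ small completes the proof. ∎

## 3. Fairness and Multiple Displays

In each model below, $\mathrm{OPT}_k$ is the optimum over all policies that obey the modified protocol. Implied constants depend only on $z$ and $\theta$. As before, once $b$ is chosen we put $a_0=\bar ab$ and $B=\tau/a_0$, and we call a coin good if $\mu\ge b$.

### 3.1. Guaranteed Exposure

Suppose every project that is drawn is guaranteed $m$ impressions. Formally, a draw starts an *audition* of $m$ consecutive rounds in which the new coin is flipped. A coin that reaches $\tau$ heads during its audition fires at the end of it.

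We modify the algorithm in two ways. Iteration $n$ consists of one audition and $\lfloor rmn\rfloor-\lfloor rm(n-1)\rfloor$ ranking rounds. For computing the index, the audition is recorded as a single flip, which is a head if the audition contained any head.

**Theorem 3.1.** *If $z>1/\sqrt{1-\theta}$, this policy satisfies $\mathbb E[T_k]\le C(z,\theta)\,\mathrm{OPT}_k$ for all $F$, $\tau$, $k$ and $m$.*

*Proof.* Take any policy with $\mathbb E[T_k]=V<\infty$, and let

$$b=\frac{k\tau}{2V},\qquad p(\mu)=1-(1-\mu)^m,\qquad w_m=\mathbb E_F[p(\mu)\mathbf 1\{\mu\ge b\}].$$

As in Lemma 2.7, the expected number of good coins that show a head is at least $k/2$. We claim that it is at most $4Vw_m/m$.

If $b\ge1/(2m)$ or $w_m\ge1/4$, then $F([b,1])\le4w_m$. The claim follows because at most $V/m$ coins are drawn in expectation.

Otherwise $p(\mu)\le1/2$ for $\mu<b$, and so $\mathbb E_F[(1-\mu)^m]\ge1/4$. Since $m\mu(1-\mu)^m\le p(\mu)$, we get $h_j\le h_m\le4w_m/m$ for all $j\ge m$. An audition takes $m$ rounds and produces a first head on a good coin with probability $w_m$. The claim again follows.

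The claim gives $w_m\ge mb/(4\tau)\ge m/B$.

For our policy, compute $L$ and $Y$ from the recorded flips. The recorded head count never exceeds the true one, so $Y$ still bounds the flips that a coin takes. The first recorded flip is a head with probability $p(\mu)\le m\mu$, and the later flips are unchanged. Multiplying Lemmas 2.5 and 2.6 by $p(\mu)/\mu$ and averaging gives, for $a\ge a_0$,

$$\mathbb P(L\ge a_0)\ge cw_m\ge\frac{cm}B,\qquad\mathbb E[Y(a)]\le m(\ell+\delta)+\frac{\tau+C_\delta}{a_0}\,\mathbb P(L\ge a).$$

Take $\delta$ and $c'$ as in the proof of Theorem 2.1(a). Then (6) holds with $R=rm$, $q=c'm/B$, $G=B+1$ and $\varepsilon\ge m\delta$. Lemma 2.8 gives $\mathbb E[\nu]=O(kB/m)$. The proof of Lemma 2.9, with $rm$ in place of $r$, gives $T_k\le m\nu/\theta$. Hence $\mathbb E[T_k]=O(kB)=O(V)$. ∎

### 3.2. Cascading Pages

We now use the cascade model (Kveton et al., 2015), with no exposure guarantee. In each round the policy shows a page of at most $K$ distinct unfired coins, new or old. They are flipped in order until one shows a head, and the remaining coins are not flipped.

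Iteration $n$ of our policy begins with a page of $K$ new coins. The coin that shows a head is kept as coin $n$, and the others are discarded. If there is no head, coin $n$ is a dummy with $L=0$ and zero cost. The number of ranking rounds is unchanged. Each ranking page lists up to $K$ unfired kept coins, taken from the top in decreasing order of $\min_{t'\le t}I_{t'}$, with ties broken by label.

**Theorem 3.2.** *If $z>\sqrt{(1+\theta)/(1-\theta)}$, this policy satisfies $\mathbb E[T_k]\le C(z,\theta)\,\mathrm{OPT}_k$ for all $F$, $\tau$, $K$ and all $k\ge K$.*

*Proof.* The hypothesis says that $z>1$ and $r>2\ell$. Let $\bar\mu=\mathbb E_F[\mu]$. The expected number of flips on a page of new coins is

$$\omega=\frac{1-(1-\bar\mu)^K}{\bar\mu},\qquad\text{and}\qquad\tfrac12\min\{K,1/\bar\mu\}\le\omega\le\min\{K,1/\bar\mu\}.$$

The mean of the kept coin has the subprobability law $\omega\mu\,F(d\mu)$.

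*The benchmark.* Take any policy with $\mathbb E[T_k]=V<\infty$. In expectation it makes at most $KV$ flips and sees at most $V$ heads. Let $b=k\tau/(2KV)\le1/(2K)$. As before, at least $k/2$ good coins show a head in expectation.

Each flip is the first head of a good coin with probability at most $w(b)$. The same covariance inequality, applied to the law $\mu F(d\mu)/\bar\mu$, shows that a first head belongs to a good coin with conditional probability at most $w(b)/\bar\mu$. Therefore

$$k/2\le Vw(b)\min\{K,1/\bar\mu\}\le2V\omega\,w(b).$$

By Lemma 2.5, our policy has $\mathbb P(L\ge a_0)\ge c\,\omega w(b)\ge cK/B$.

*The cost of a coin.* Let $Y'(a)$ be the number of heads among the flips counted by $Y(a)$, and put $Z(a)=Y(a)/K+Y'(a)$. Since $\tau\le B/K$, we have $Z(a)\le2B/K$ for $a\ge a_0$. Also $Z(a)=0$ for $a>\bar a$.

Let $a\le\bar a$. If $\mu\le2a$, Wald's identity and Lemma 2.6 give

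$$\mathbb E_\mu[Y'(a)]=\mu\,\mathbb E_\mu[Y(a)]\le\mu(\ell+\delta)+2(\tau+C_\delta)\,\mathbb P_\mu(L\ge a).$$

If $\mu>2a$, Lemma 2.5 gives $\mathbb E_\mu[Y'(a)]\le\tau\mu\le(\tau/c)\,\mathbb P_\mu(L\ge a)$. Average over $F$, multiply by $\omega$, and use $\omega/K+\omega\bar\mu\le2$. This yields

$$\mathbb E[Z(a)]\le2(\ell+\delta)+O(B/K)\,\mathbb P(L\ge a)\qquad\text{for }a\ge a_0.$$

Take $\delta=(r-2\ell)/4$, $R=r$, $G=3B+1$ and $q=c'K/B$, with $c'$ small enough that (6) holds with $\varepsilon\ge\delta$. Since $k\ge K$, Lemma 2.8 gives

$$\mathbb E[\nu]=O(kB/K+B)=O(V).$$

*The busy period.* It remains to show that $T_k\le\nu/\theta$. A coin is now called high if its running minimum is high. A coin that ceases to be high therefore never becomes high again.

Call a ranking page *complete* if it flips every unfired high coin. Any other ranking page either flips $K$ high coins or ends with a head on a high coin. In both cases it uses at least one unit of $\sum_iZ_i$.

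Suppose a survivor $i^*\le\kappa$ is unfired after $\nu$ iterations. Consider the last complete page before $i^*$ was drawn, and let $j<\kappa$ be its iteration, with $j=0$ if there is none. After that page at most $K$ of the first $j$ coins are unfired and high, and their total cost is at most $2B$. Every later complete page flips $i^*$, so there are at most $B$ such pages. Thus

$$r(\nu-j)-1<3B+\sum_{j<i\le\nu}Z_i,$$

which contradicts (7). ∎
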